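\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{algpseudocode}
\usepackage{algorithm}

\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{cor}{\textbf{Corollary}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{thm}{\textbf{Theorem}}
\newtheorem{remark}{\textbf{Remark}}

\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\eps}{\epsilon}
\renewcommand{\Pr}[1]{\operatorname{\mathbf{Pr}}\left[#1\right]}
\newcommand{\Ex}[1]{\operatorname{\mathbf{E}}\left[#1\right]}

\title{How Many Chunks Does Coded Load Balancing Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a grid of $n$ caching servers, cutting each file into $\Theta(\log n)$ coded chunks is known to give constant maximum load while every request is answered from within the optimal radius $\Theta(\sqrt{K/M})$. Here $K$ is the library size and $M$ is the cache size. We ask how many chunks, and hence how many servers per request, these two guarantees need when delivery may use load information. We assume that $K\le n$, that $n^\delta\le K/M\le n^{1-\delta}$ for a fixed $\delta>0$, and that every file has popularity $\Omega(1/K)$.

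If each chunk is formed from a single file, the answer is $\Theta(\log n/\log(M\log n))$ for strategies that see all requests. We show that coding across files breaks this limit. An online scheme built on multiplicity codes has load $1+\eps$, for any fixed $\eps>0$, at the optimal radius. It uses $O((\log\log n)^2)$ chunks when $M\ge\log n$, and $(\log n)^{o(1)}$ chunks for every $M$. For polylogarithmic $M$, every code needs $\Omega(\log\log n)$ chunks. The gain disappears at perfect balance: under uniform popularity, $\Theta(\log n)$ chunks are necessary for load exactly one at the optimal radius, whatever the code, and they suffice if all requests are seen.
\end{abstract}

\centerline{\textbf{Keywords}}
Cache Networks, Load Balancing, Delivery Radius, Subpacketization, Multiplicity Codes, Lower Bounds.

\section{Introduction}

We first state the question and our answers. We then review the work on which they build, and outline the paper.

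\subsection{Motivation and Paper Contributions}

A content delivery network should answer each request from nearby servers without overloading any of them. Jafari Siavoshani, Parvaresh, Pourmiri and Shariatpanahi \cite{JPPS} showed that coding reconciles these goals. In their model, $n$ random requests arrive at a grid of $n$ servers. Each server can cache the equivalent of $M$ out of $K$ files. Every file is cut into $\ell$ chunks, servers store random linear combinations of the chunks of a file, and a request collects the $\ell$ nearest combinations. With $\ell=\Theta(\log n)$ the maximum load is $O(1)$. If all popularities are $\Omega(1/K)$, their analysis also shows that no chunk travels farther than $O(\sqrt{K/M})$.

Neither the load nor this radius can be improved in order. What remains is the parameter $\ell$, which is both the number of pieces of a file and the number of servers for which a request must wait. The scheme of \cite{JPPS} never looks at server loads, so one may suspect that $\log n$ chunks are only the price of this ignorance. We therefore let the delivery strategy use loads, and in the lower bounds we let it see all requests in advance. Under the assumptions stated in the abstract, we prove the following.

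\begin{itemize}
\item \emph{Coding within files.} Suppose that each cached chunk depends on one file, as in \cite{JPPS}. For every $\ell\le\log n$ and every constant load of at least two, the optimal radius is
\[
\Theta\left(\sqrt{\frac KM\left(1+\frac{\log n}{\ell\log(2M\ell)}\right)}\,\right)
\]
(Theorem~\ref{thm:sep}). For polylogarithmic $M$, full coordination thus saves only a factor of order $\log\log n$ in the number of chunks.

\item \emph{Coding across files.} Load $1+\eps$ and radius $O(\sqrt{K/M})$ are achievable with $O((\log\log n)^2)$ chunks if $M\ge\log n$, and with $(\log n)^{o(1)}$ chunks for all $M$ (Theorem~\ref{thm:cross}). Each request is served on arrival, using the loads of polylogarithmically many servers. For polylogarithmic $M$, any code needs $\Omega(\log\log n)$ chunks (Theorem~\ref{thm:any}). For polylogarithmic $M\ge\log n$, coding across files therefore reduces the number of chunks from $\Theta(\log n/\log\log n)$ to $(\log\log n)^{\Theta(1)}$.

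\item \emph{Perfect balance.} Suppose that popularity is uniform, $\ell\le\log n$ and $M\ell\ge4$. The optimal radius for load exactly one, over all codes, is $\Theta(\sqrt{(K/M)(\log n)/\ell})$ (Theorem~\ref{thm:perfect}). So the number of chunks used in \cite{JPPS} is the right one for perfect balance.
\end{itemize}

The schemes in the first and third items assign the whole block of requests at once.

\subsection{Related Works}

The uncoded version of the model is studied in \cite{JPS}, where two choices within a limited radius give load $\Theta(\log\log n)$. The effect of coding on retrieval distance, without a load constraint, is treated in \cite{AAG} and \cite{PC}. Akta\c{s} et al.\ \cite{ABSW} consider storage without geometry. They find a logarithmic threshold for the number of service choices per object, and show that XORs of $r$ objects reduce the storage overhead by a factor of $r$. In our scheme the overhead is constant, and recovery sets of size $r$ give $\exp(\Omega(\sqrt r))$ choices.

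Coding across files to spread load goes back to the batch codes of Ishai et al.\ \cite{IKOS}, who also relate them to locally decodable codes. Our code is a subcode of the multiplicity code of Kopparty, Saraf and Yekhanin \cite{KSY}. Derivatives were used earlier in private information retrieval \cite{WY}, and Asi and Yaakobi \cite{AY} built batch codes from multiplicity codes by choosing disjoint recovery sets. The parameters in our bound for arbitrary $M$ follow Kopparty, Meir, Ron-Zewi and Saraf \cite{KMRS}. The decoder of \cite{KSY,KMRS} rebuilds all derivatives at a point. At constant rate and with $t$ disjoint recovery sets, this takes $\exp(O(\sqrt{\log t\log\log t}))$ queries. In contrast, we attach each file to a line and let servers compute on their caches. A single plane, with $O(\log^2t)$ servers, is then enough.

The sampling step in Theorem~\ref{thm:any} is due to Katz and Trevisan \cite{KT}. The scheme in Theorem~\ref{thm:sep} follows the random duplicate allocation of \cite{SEK}. The scheme in Theorem~\ref{thm:perfect} combines the grid matching theorem of Leighton and Shor \cite{LS} with the expander designs used for process flexibility \cite{CTZ}.

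\subsection{Paper Structure}

Section~\ref{sec:model} gives the model. Sections~\ref{sec:sep} and \ref{sec:cross} treat coding within and across files, respectively. Section~\ref{sec:perfect} treats perfect balance, and Section~\ref{sec:end} summarizes the results and what remains open.

\section{System Model}\label{sec:model}

\subsection{Notation}

Logarithms are natural, entropies are in bits, and $n$ is sufficiently large. An event holds \emph{with high probability} (w.h.p.) if its probability is $1-O(n^{-c})$ for some constant $c>0$. Besides the usual Chernoff bounds, we use two standard facts.

\begin{itemize}
\item[(F1)] Let $X_k$ be indicators such that $\Ex{\prod_{k\in I}X_k}\le\pi^{|I|}$ for every set $I$. If $0\le w_k\le t$ and $y\ge\mu\ge\pi\sum_kw_k$, then $\Pr{\sum_kw_kX_k\ge y}\le(e\mu/y)^{y/t}$. Indeed, the moment generating function is at most that of independent indicators \cite{PS}.
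\item[(F2)] If balls are thrown independently into bins, the bin counts are negatively associated \cite{DR}. Take one event per bin, determined by its count. If these events are all increasing, or all decreasing, the probability that they all occur is at most the product of their probabilities.
\end{itemize}

\subsection{Problem Setting}

The servers form a $\sqrt n\times\sqrt n$ grid. The files $W_1,\dots,W_K$ are independent uniform strings of $F$ bits. Server $s$ caches a function $Z_s$ of the library with $H(Z_s)\le MF$, where $M$ is a positive integer. There are $n$ independent requests. Each has a uniformly random origin and, independently, asks for $W_k$ with probability $p_k$. Throughout, we assume that
\begin{equation}\label{eq:regime}
K\le n,\quad n^\delta\le \frac KM\le n^{1-\delta},\quad p_k\ge\frac\eta K\ \text{ for all }k,
\end{equation}
where $\delta,\eta\in(0,1]$ are fixed. The last condition holds for Zipf profiles with parameter $0\le\gamma<1$. Implicit constants may depend on $\delta$, $\eta$ and the target load.

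\begin{definition}[$\ell$-Chunk Scheme]
A \emph{chunk} is a string of $F/\ell$ bits. In an \emph{$\ell$-chunk scheme}, each request receives messages from at most $\ell$ servers and decodes its file from them. Each message is a function of the sender's cache and consists of a whole number of chunks. The senders and the functions may depend on all the requests, but not on the contents of the files. The scheme is \emph{separate} if every cache consists of at most $M\ell$ chunks, each a function of a single file.
\end{definition}

\begin{definition}[Load and Radius]
A scheme \emph{meets load $L$ and radius $R$} on a given block of requests if every request is decoded, no server sends more than $LF$ bits, and no message travels more than $R$ hops.
\end{definition}

Data that the origin reads from its own cache count as a message to itself, as in the delivery algorithm of \cite{JPPS}. Hence $L\ge1$. The communication cost of \cite{JPPS}, that is, bits times hops divided by $nF$, is at most $LR$. The scheme of \cite{JPPS} is a separate $\ell$-chunk scheme.

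Our lower bounds hold for every $F$. In proving them we fix the random choices of the scheme, take $R$ to be a positive integer, and write
\[
x\triangleq R^2M/K.
\]
We may increase $R$ whenever this is convenient.

\begin{remark}\label{rem:trivial}
If $x\le1/18$, every scheme fails w.h.p. There are at most $9R^2$ caches within distance $R$ of an origin, and they determine at most $9R^2M\le K/2$ files. So each request independently asks for an unavailable file with probability at least $\eta/2$.
\end{remark}

Our constructions assume that $F$ is suitably divisible, and share three ingredients.

\textbf{Cells:} Given $1\le N_0\le n$, put $w=\lceil\sqrt{N_0}\rceil$ and cut each side of the grid into intervals with lengths in $[w,2w)$. This partitions the grid into \emph{cells} of diameter $O(\sqrt{N_0})$. A cell has $N$ servers for some $N\in[N_0,16N_0]$. Every cell will store the whole library.

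\textbf{Stations:} A \emph{station} is a set of $\ell$ servers in one cell. It \emph{holds} a file if its $i$th server caches the $i$th uncoded chunk of that file, for each $i$. Answering $h$ requests puts load $h/\ell$ on each of its servers.

\textbf{Cloning:} When the target load is $1+\eps$, we replace $W_k$ by $\lceil8Kp_k/\eps\rceil$ clones and direct each request to a random clone. There are at most $(8/\eps+1)K$ clones, each of popularity at most $\eps/(8K)$. After multiplying $K$ by a bounded factor, we may thus assume that
\begin{equation}\label{eq:flat}
p_k\le(1+\eps/8)/K\quad\text{for all }k.
\end{equation}
The constructions do not use the lower bound on $p_k$.

\section{Load Balancing with Coding Within Files}\label{sec:sep}

The obstacle for separate schemes is a burst of requests for one file in one neighborhood. Only servers that cache a chunk of that file can help, and there are few of them. The next theorem shows that this obstacle determines the radius.

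\begin{thm}[Radius of Separate Schemes]\label{thm:sep}
Assume \eqref{eq:regime}, let $1\le\ell\le\log n$, and put
\[
\xi\triangleq\frac{\log n}{\ell\log(2M\ell)}.
\]
\begin{itemize}
\item[(a)] For every fixed $L\ge1$ there is $c>0$ such that, if $R^2\le c(1+\xi)K/M$, every separate $\ell$-chunk scheme fails w.h.p.\ to meet load $L$ and radius $R$.
\item[(b)] For every fixed $\eps\in(0,1]$, if $\ell\ge1/\eps$, some separate $\ell$-chunk scheme meets load $1+\eps$ and radius $O(\sqrt{(1+\xi)K/M})$ w.h.p.
\end{itemize}
\end{thm}

\begin{proof}
{\bf Lower Bound:}
Let $c\le1/200$. If $c(1+\xi)\le1/18$, Remark~\ref{rem:trivial} applies. Otherwise $36c\xi\ge1$, and we increase $R$ so that $36c\xi\le x\le72c\xi$. In particular, $1\le x\le\log n$.

Consider an $R\times R$ square of the grid. At most $9R^2$ servers lie within distance $R$ of it, and they cache at most $9x\ell K$ chunks. So some file $W_k$ has chunks on at most $9x\ell$ of them. Mark this file for this square.

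Given all the other files, the remaining caches in range are constant. Hence each request for $W_k$ from the square must receive at least $F$ bits from those $9x\ell$ or fewer servers. The scheme therefore fails if the square has $t=\lfloor9x\ell L\rfloor+1$ such requests. We have $x\le t\le10x\ell L$ and
\[
t\log\frac{e^2tM}{\eta x}\le720cL\,\frac{\log(10e^2LM\ell/\eta)}{\log(2M\ell)}\log n .
\]
For small $c$ this is at most $(\delta/2)\log n$. Lemma~\ref{lem:burst}, stated after this proof, now gives (a).

{\bf Upper Bound:}
Assume \eqref{eq:flat}. In each cell we form $S=\lfloor N/\ell\rfloor$ stations. Each may answer $h=\lfloor(1+\eps)\ell\rfloor$ requests from its own cell. Since $\eps\ell\ge1$, we have $h\ge(1+\eps/2)\ell$. Put
\[
\sigma_0=\frac{1+\eps/4}{1+\eps/2}<1,
\]
and fix a constant $b\ge4+24/\delta$ such that $e\sigma_0^{b/4-1}\le1$.

Suppose first that $M\ell<2(64eb)^2$. Then $M$ and $\ell$ are bounded, and $\xi=\Theta(\log n)$. Take $N_0=AK\log n$, and give each file $\lfloor S/K\rfloor$ stations of its own. They can answer $(1+\eps/2-o(1))N/K$ requests, while the mean demand for the file is at most $(1+\eps/8)N/K$. For a large constant $A$, a Chernoff bound and a union bound over files and cells finish this case.

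Now suppose that $M\ell\ge2(64eb)^2$. Put
\[
d=\lceil8b(1+\xi)\rceil,\qquad N_0=2dK/M,\qquad t=\ell d/b .
\]
Each station has $M\ell$ slots for files, and $SM\ell\ge dK$. Place $d$ copies of every file in the slots by a uniformly random injection.

Let $D_k$ be the number of requests for $W_k$ in the cell. Its mean is at most $2N/K\le64d/M$, so (F1) gives
\[
\Pr{D_k\ge t}\le\left(\frac{64eb}{M\ell}\right)^t\le(2M\ell)^{-t/2}\le n^{-4}.
\]
Since $N\ge n^\delta$, with probability $1-O(n^{-3})$ we also have
\[
\textstyle\sum_kD_k\le(1+\eps/4)\ell S\le\sigma_0hS .
\]
Fix demands that satisfy this inequality and $\max_kD_k\le t$.

For a set $T$ of $\tau=\sigma S$ stations, let $X_k$ indicate that all copies of $W_k$ lie in $T$. By Hall's theorem, the requests can be assigned if $\sum_kD_kX_k\le h\tau$ for every nonempty $T$. This is automatic when $\sigma\ge\sigma_0$, so let $\sigma<\sigma_0$. Slots are sampled without replacement, and hence (F1) applies with $\pi=\sigma^d$ and $\mu=\sigma^dhS$. It gives
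\[
\Pr{\textstyle\sum_kD_kX_k>h\tau}\le\left(e\sigma^{d-1}\right)^{h\tau/t}\le\sigma^{b\tau/2},
\]
where we used $e\sigma^{d-1}\le\sigma^{d/2}$ and $h/t\ge b/d$.

There are at most $(e/\sigma)^\tau\le\sigma^{-b\tau/4}$ sets of size $\tau$. So Hall's condition fails with probability at most
\[
\sum_{1\le\tau<\sigma_0S}(\tau/S)^{b\tau/4}\le S^{1-b/4}\le n^{-3}.
\]
The first inequality holds because the concave function $\tau\log(S/\tau)$ is at least $\log S$ at both ends of $[1,\sigma_0S]$. The second uses $S\ge n^{\delta/2}$. A union bound over the cells proves (b).
\end{proof}

\begin{lemma}\label{lem:burst}
Assume \eqref{eq:regime} and $1\le x\le\log n$. Take $\lfloor\sqrt n/R\rfloor^2$ disjoint $R\times R$ squares, and mark one file for each. Let $t\ge x$ be an integer such that
\[
t\log\frac{e^2tM}{\eta x}\le\frac\delta2\log n .
\]
Then w.h.p.\ some square is the origin of at least $t$ requests for its marked file.
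\end{lemma}

\begin{proof}
For each square, the number of such requests is binomial with mean at least $\lambda=\eta x/M\le t$. It is at least $t$ with probability at least
\[
\binom nt\left(\frac\lambda n\right)^t\left(1-\frac\lambda n\right)^n\ge\left(\frac\lambda t\right)^te^{-2\lambda}\ge n^{-\delta/2}.
\]
There are at least $n/(4R^2)\ge n^\delta/(4\log n)$ squares. By (F2), all counts are below $t$ with probability at most $\exp(-n^{\delta/2}/(4\log n))$.
\end{proof}

\begin{cor}\label{cor:sep}
Assume \eqref{eq:regime}. Separate schemes need, and can do with, $\ell=\Theta(t_n)$ chunks for constant load and radius $O(\sqrt{K/M})$, where
\[
t_n\triangleq\frac{\log n}{\log(M\log n)} .
\]
\end{cor}

\begin{proof}
For $\ell\le\log n$, Theorem~\ref{thm:sep} shows that the condition is $\ell\log(2M\ell)=\Omega(\log n)$. This forces $\ell=\Omega(t_n)$. It holds for $\ell=\lceil t_n\rceil$, since then $M\ell\ge\sqrt{M\log n}$.
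\end{proof}

\section{Load Balancing with Coding Across Files}\label{sec:cross}

Bursts are rare, but any file may have one. Our scheme therefore answers almost all requests from uncoded chunks, and devotes half of each cache to a code that lets many different servers help with any given file. A request that uses the code downloads more than $F$ bits. These extra bits are counted in the load.

\begin{thm}[Few Chunks Suffice]\label{thm:cross}
Assume \eqref{eq:regime} and fix $\eps\in(0,1]$. There is an $\ell$-chunk scheme that answers each request on arrival and w.h.p.\ meets load $1+\eps$ and radius $O(\sqrt{K/M})$, with
\begin{itemize}
\item[(a)] $\ell=O\big((\log\log n)^2\big)$, if $M\ge\log n$;
\item[(b)] $\ell=\exp\big(O(\sqrt{\log\log n\cdot\log\log\log n})\big)$, for every $M$.
\end{itemize}
Each request consults the loads of $(\log n)^{O(1)}$ servers.
\end{thm}

\begin{proof}
We use the code of Lemma~\ref{lem:code}, stated after this proof. Let $J=\binom{m^2+3m}{m}$. We will choose integers $m\ge6$ and $u$, and a power of two $q$, such that
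\begin{equation}\label{eq:par}
\begin{gathered}
q\ge(m+1)\log(2m),\qquad q^{m-5}\ge\log n,\\
u\ge2/\eps,\qquad uM\ge2J,\qquad q^mu=(\log n)^{O(1)} .
\end{gathered}
\end{equation}
These conditions imply $m<q$ and $q\to\infty$. Put $\ell=q^2u$, and assume \eqref{eq:flat}.

{\bf Placement:}
Take cells with $N_0=64K/M$. Divide each cell into \emph{groups} of $q^mu$ servers, leaving $o(N)$ servers unused. Divide each group into $q^{m-2}$ stations. Distribute the $K$ files evenly among the stations of the cell, so that each file is held by one \emph{home station}. Since $K\ell/N\to\infty$, each station holds $(1+o(1))K\ell/N$ files. This occupies less than half of each cache. The stations of one group hold at most $q^muM/60$ files in total.

Next, divide each group in a second way, into $q^m$ \emph{teams} of $u$ servers indexed by the points of $\Fq^m$. One codeword of Lemma~\ref{lem:code} carries at least $q^mJ/15$ message symbols. So the files of the group fit into
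\[
P=\left\lfloor\frac{uM}{2J}\right\rfloor\ge\frac{uM}{4J}
\]
codewords, padded with zeros. Here a file is viewed as a vector over $\Fq$, and the code is applied to each coordinate. Split the coordinates into $u$ equal parts. The $i$th server of team $z$ stores block $z$ of each codeword for the coordinates in part $i$. This takes $PJF/u\le MF/2$ bits.

{\bf Delivery:}
Put $h=\lfloor(1+\eps/2)\ell\rfloor$ and run Algorithm~\ref{alg}.

\begin{algorithm}[H]
\caption{Delivery of one request for $W_k$}\label{alg}
\begin{algorithmic}[1]
\State Find the home station of $W_k$ in the origin's cell
\If{it has answered fewer than $h$ requests}
\State Fetch the $\ell$ uncoded chunks from this station
\Else
\State In its group, choose a recovery set of $W_k$ none of whose teams has been used for recovery before
\State Fetch one linear combination of $F/u$ bits from each server of these teams, and decode
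\EndIf
\end{algorithmic}
\end{algorithm}

In the second branch, $(q-1)^2u\le\ell$ servers send $q^2$ chunks each. So this is an $\ell$-chunk scheme. Each team is used for recovery at most once, and hence every load is at most $h/\ell+1/u\le1+\eps$. All messages stay inside a cell, and a request consults only one group. It remains to show that an unused recovery set always exists.

Fix a group. Let $D_j$ count the requests whose home is its $j$th station. Then $Y=\sum_j\max(D_j-h,0)$ requests take the second branch in this group. If $Y\ge y>0$, some set $T$ of stations satisfies $\sum_{j\in T}D_j\ge h|T|+y$. By \eqref{eq:flat}, this sum is binomial with mean at most $(1+\eps/4)\ell|T|$. For $\theta=\eps/8$ we have
\[
(e^\theta-1)\left(1+\tfrac\eps4\right)\le\theta\left(1+\tfrac{13\eps}{32}\right),\qquad h\ge\left(1+\tfrac{15\eps}{32}\right)\ell .
\]
The exponential Markov inequality and a sum over $T$ give
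\begin{align*}
\Pr{Y\ge y}&\le\sum_Te^{-\theta y}e^{-\eps^2\ell|T|/128}\\
&\le e^{-\theta y}\left(1+e^{-\eps^2q^2/128}\right)^{q^m}\le2e^{-\theta y}.
\end{align*}
The last step uses $q^m\le e^{q\log q}$ and $q\to\infty$.

Take $y=q^{m-4}\ge q\log n$. Then w.h.p.\ $Y<q^{m-4}$ in all of the at most $n$ groups. In that case fewer than $q^{m-2}$ teams of any group are ever used. Every file has at least $q^{m-2}$ disjoint recovery sets, so one of them is unused.

{\bf Parameters:}
Write $\Lambda=\log\log n$, and note that $J\le(e(m+3))^m$.

For (a), let $m\ge6$ be the least integer with $(m\log m)^{m-5}\ge\log n$. Let $q$ be the least power of two with $q\ge(m+1)\log(2m)$, and let $u=\lceil2/\eps\rceil$. As $m\to\infty$, minimality gives
\[
\log n>\big((m-1)\log(m-1)\big)^{m-6}\ge\big(e(m+3)\big)^m\ge J .
\]
Hence $J\le M$ and $m\log m=O(\Lambda)$. So \eqref{eq:par} holds, $q=O(\Lambda)$, and $\ell=O(\Lambda^2)$.

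For (b), let $m=5+\lceil\sqrt{\Lambda/\log\Lambda}\,\rceil$. Let $q$ be the least power of two with $q\ge e^{\Lambda/(m-5)}$, and let $u=\lceil2/\eps\rceil J$. Then $\log q=\Theta(\sqrt{\Lambda\log\Lambda})$ and $\log u=O(\sqrt{\Lambda\log\Lambda})$. So \eqref{eq:par} holds and $\ell$ is as claimed.
\end{proof}

\begin{lemma}\label{lem:code}
Let $m\ge2$, let $q\ge(m+1)\log(2m)$ be a prime power, and put $J=\binom{m^2+3m}{m}$. There is a linear code that maps at least $q^mJ/15$ message symbols of $\Fq$ to blocks in $\Fq^J$, one for each point of $\Fq^m$, with the following property. Every message symbol has at least $q^{m-2}$ pairwise disjoint \emph{recovery sets} of $(q-1)^2$ points. For each of these sets, the symbol is a sum of linear functionals, one of each block in the set.
\end{lemma}

\begin{proof}
Let $\mc A$ be the set of $\alpha\in\{0,\dots,q-1\}^m$ with $|\alpha|=\sum_i\alpha_i\le m^2$. Without the restriction $\alpha_i<q$ there would be $J_0=\binom{m^2+m}{m}$ such vectors. The fraction of them with $\alpha_1\ge q$ is zero if $q>m^2$, and otherwise it equals
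\[
\prod_{i=0}^{q-1}\frac{m^2-i}{m^2+m-i}\le e^{-q/(m+1)}\le\frac1{2m}.
\]
So $|\mc A|\ge J_0/2$. Also $J/J_0\le(1+2/m)^m\le e^2$, and therefore $|\mc A|\ge J/15$.

Let $V$ be the space of polynomials
\[
f(X)=\sum_{\alpha\in\mc A}f_\alpha(X)\prod_{i=1}^m\left(X_i-X_i^q\right)^{\alpha_i},
\]
where each $f_\alpha\in\Fq[X_1,\dots,X_m]$ has degree less than $q$ in every variable. For $z,v\in\Fq^m$ and an indeterminate $T$,
\[
f(z+Tv)=\sum_{\alpha\in\mc A}f_\alpha(z+Tv)\,v^\alpha\,(T-T^q)^{|\alpha|}.
\]
A \emph{line functional} maps $f$ to one coefficient of this univariate polynomial, for some $z$ and some $v\ne0$.

Suppose that some $f_\alpha$ is nonzero, and let $j$ be the least $|\alpha|$ for which this happens. The coefficient of $T^j$ is $\sum_{|\alpha|=j}f_\alpha(z)v^\alpha$. This is a nonzero polynomial in $(z,v)$ of degree less than $q$ in each variable, so it is nonzero at some point of $\Fq^{2m}$. We can take $v\ne0$: this is forced if $j>0$, and $v$ is irrelevant if $j=0$.

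It follows that $\dim V=q^m|\mc A|$ and that the line functionals span the dual of $V$. Choose a basis $\lambda_1,\lambda_2,\dots$ of the dual consisting of line functionals. Given a message $(w_i)$, let $f\in V$ be the unique polynomial with $\lambda_i(f)=w_i$ for all $i$.

Put $s=(m+1)^2$. The block at $z$ consists of the coefficients of $f(z+X)$ of total degree less than $s$. There are $\binom{s-1+m}{m}=J$ of them. Since $m\le q-1$,
\begin{equation}\label{eq:deg}
\deg f\le qm^2+m(q-1)<s(q-1).
\end{equation}

Suppose that $\lambda_i$ is a coefficient of $f(z+Tv)$. The line $z+\Fq v$ lies in $(q^{m-1}-1)/(q-1)\ge q^{m-2}$ affine planes, which are disjoint outside this line. Write such a plane as $z+\Fq v+\Fq v'$, and take as a recovery set the points
\[
z+av+a'v',\qquad a,a'\in\Fq\setminus\{0\}.
\]
These points are off the line, so the recovery sets are disjoint.

Assume that all blocks in one recovery set are zero. Then $g(T,U)=f(z+Tv+Uv')$ vanishes with multiplicity at least $s$ at every point of $(\Fq\setminus\{0\})^2$. By the multiplicity form of the Schwartz--Zippel lemma \cite{DKSS}, for any $E\subseteq\Fq$, the multiplicities of a nonzero bivariate polynomial $g$ on $E^2$ sum to at most $|E|\deg g$. In view of \eqref{eq:deg}, this forces $g=0$. Setting $U=0$ gives $\lambda_i(f)=0$.

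Thus $\lambda_i$ vanishes on the kernel of the linear map from $V$ to these blocks. It is therefore a linear function of the blocks, which is the required property.
\end{proof}

Next we show that no code, linear or not, can bring $\ell$ below the order of the logarithm of the threshold in Corollary~\ref{cor:sep}.

\begin{thm}[Lower Bound for All Codes]\label{thm:any}
Assume \eqref{eq:regime} and fix $L,A\ge1$. If an $\ell$-chunk scheme meets load $L$ and radius $A\sqrt{K/M}$ with probability at least $1/2$, then $\ell=\Omega(\log t_n)$. In particular, $\ell=\Omega(\log\log n)$ whenever $\log M\le(\log n)^{1-\beta}$ for a fixed $\beta>0$.
\end{thm}

\begin{proof}
Take $R=\lceil A\sqrt{K/M}\rceil$, so that $1\le x\le4A^2$, and put $t=\lfloor\delta t_n/4\rfloor$. If $t<x$, then $t_n$ is bounded and there is nothing to prove. Otherwise $t$ satisfies the hypothesis of Lemma~\ref{lem:burst}. We show that
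\begin{equation}\label{eq:kt}
t<L\ell^2(20x)^\ell,
\end{equation}
which implies the theorem. Suppose that \eqref{eq:kt} is false.

Fix an $R\times R$ square, and let $U$ be the set of at most $9R^2$ servers within distance $R$ of it. Call a file \emph{rich} if $U$ contains at least $t/(L\ell^2)$ disjoint sets, each of at most $\ell$ servers, whose caches determine that file.

Keep each server of $U$ independently with probability $\rho=1/(20x)$. The kept caches determine a given rich file with probability at least
\[
1-\exp\left(-\rho^\ell t/(L\ell^2)\right)\ge1-1/e>1/2 .
\]
On the other hand, $j$ caches determine at most $jM$ files. So the expected number of determined files is at most $9R^2\rho M=9K/20$. Hence some file is not rich, and we mark it for this square.

By Lemma~\ref{lem:burst}, w.h.p.\ some square has $t$ requests for its marked file. If they are all served, their senders form $t$ subsets of $U$, each of size at most $\ell$ and each determining the file. A sender transmits at least one chunk, so a server lies in at most $L\ell$ of these sets. Each set therefore meets at most $L\ell^2$ of them, itself included. A greedy choice gives at least $t/(L\ell^2)$ disjoint sets, which is impossible for a marked file. So the scheme fails w.h.p., a contradiction.
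\end{proof}

\section{Perfect Load Balancing}\label{sec:perfect}

At load exactly one, no download can be wasted and no server can be idle. The first requirement removes the benefit of coding across files. The second is harder to satisfy than absorbing bursts.

\begin{thm}[Radius at Load One]\label{thm:perfect}
Assume \eqref{eq:regime} with $p_k=1/K$ for all $k$, and let $1\le\ell\le\log n$.
\begin{itemize}
\item[(a)] If $R^2\le\frac{\delta K\log n}{36M\ell}$, every $\ell$-chunk scheme fails w.h.p.\ to meet load one and radius $R$.
\item[(b)] If $M\ell\ge4$, some $\ell$-chunk scheme with uncoded chunks meets load one and radius $O\Big(\sqrt{\frac{K\log n}{M\ell}}\Big)$ w.h.p.
\end{itemize}
\end{thm}

\begin{proof}
{\bf Lower Bound:}
For a server $s$, let $\mc K_s=\{k:I(Z_s;W_k)\ge F/\ell\}$. The files are independent, so $\sum_kI(Z_s;W_k)\le MF$. Hence $|\mc K_s|\le M\ell$.

Suppose that load one is met. At most $nF$ bits are sent, and each request needs at least $F$. So each request receives exactly $F$ bits, and every server sends something. A string of $F$ bits that determines $W_k$ is uniformly distributed and is itself a function of $W_k$. Thus each nonempty message for $W_k$ has entropy at least $F/\ell$, and is a function both of $W_k$ and of the sender's cache. Consequently, every server $s$ has a request for a file of $\mc K_s$ within distance $R$.

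Increase $R$ to the largest integer allowed in (a). Choose $\lfloor\sqrt n/(3R)\rfloor^2\ge n^\delta/\log n$ servers whose balls of radius $R$ are disjoint. For each of them, a given request is of the required kind with probability at most
\[
\frac{9R^2}{n}\cdot\frac{M\ell}{K}\le\frac{\delta\log n}{4n}.
\]
So it has no such request with probability at least $n^{-\delta/2}$. By (F2), all chosen servers have one with probability at most $\exp(-n^{\delta/2}/\log n)$.

{\bf Upper Bound:}
We use two known results. First, $n$ independent uniform points in a square of area $n$ can w.h.p.\ be matched to the $n$ points of the unit grid with all distances $O((\log n)^{3/4})$ \cite{LS}. Second, there is a constant $\Delta$ such that, for every $B$, some multigraph $G$ on $B$ vertices has maximum degree at most $\Delta$ and at least $\min(|T|,B-|T|)$ edges leaving every vertex set $T$ (see \cite{HLW}).

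Move each origin to a uniform point of its unit square and apply the first result. This attaches one request to each server. The matching ignores the requested files, so these remain independent and uniform. A cell of $N$ servers will answer the $N$ requests attached to it.

Put $g=\lfloor M\ell/4\rfloor$. Split the library as evenly as possible into $B=\lceil K/g\rceil=O(K/(M\ell))$ \emph{bundles} of at most $g$ files. Bundle $j$ has popularity $y_j\in[1/(2B),2/B]$. Take cells with $N_0=AB\log n$, for a large constant $A$. Their diameter is of the claimed order, and it dominates the matching distance by \eqref{eq:regime}.

In a cell, form $S=\lfloor N/\ell\rfloor$ stations, and add the remaining servers to one of them. We claim that a station of $h\ge\ell$ servers can store two bundles and answer any $h$ requests for them at load one. List the $\ell h$ pairs (chunk index, request number) in lexicographic order, and give each server $\ell$ consecutive pairs. A server meets at most two chunk indices, and these do not depend on the requests. So it needs to cache at most $4g\le M\ell$ chunks, which proves the claim.

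Make bundle $j$ the \emph{owner} of $\lfloor Sy_j\rfloor$ or $\lceil Sy_j\rceil$ stations, so that every station has one owner. The number $\nu_j$ of servers it owns satisfies $|\nu_j-Ny_j|\le3\ell$. For large $A$,
\[
\kappa\triangleq\left\lfloor\frac S{2\Delta B}\right\rfloor\ge\frac N{8\Delta B\ell},
\]
and every bundle owns at least $\Delta\kappa$ stations. Each station stores its owner. Identify the bundles with the vertices of $G$. For every $j$ and every edge $jj'$, let $\kappa$ stations owned by $j$ also store $j'$, using different stations for different edges. Along each edge, up to $\kappa\ell$ units of service can now be handed over in either direction.

Let $D_j$ be the number of requests for bundle $j$ attached to the cell. We have $N/B\ge A\log n\ge A\ell$. For large $A$, a Chernoff bound shows that w.h.p., for all bundles in all cells,
\[
|D_j-\nu_j|\le\frac N{16\Delta B}+3\ell\le\kappa\ell .
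\]
Since $\sum_j(D_j-\nu_j)=0$, every set $T$ of bundles satisfies
\[
\Big|\sum_{j\in T}(D_j-\nu_j)\Big|\le\kappa\ell\min(|T|,B-|T|).
\]
By the max-flow min-cut theorem, $G$ has an integral flow with at most $\kappa\ell$ units on each edge and net inflow $D_j-\nu_j$ at each $j$. Hand over service according to this flow. Bundle $j$ then has exactly $D_j$ units, and every station answers as many requests as it has servers.
\end{proof}

\section{Discussions and Concluding Remarks}\label{sec:end}

Table~\ref{tab} compares our bounds with the scheme of \cite{JPPS}. For polylogarithmic caches, that scheme is within a factor $O(\log\log n)$ of the fewest chunks possible for codes of its kind, even though it uses no load information. A larger saving at the same load and radius requires coding across files. Under uniform popularity, any saving in order also requires some slack in the load.

\begin{table*}
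\centering
\caption{Number of chunks for radius $O(\sqrt{K/M})$ on the grid, under \eqref{eq:regime} and with $M\le(\log n)^{O(1)}$.}\label{tab}
\begin{tabular}{|l|c|l|c|c|}
\hline
Placement & Load & Delivery & Sufficient & Necessary\\
\hline
Within files \cite{JPPS} & $O(1)$ & No load queries & $O(\log n)$ & $\Omega(\log n/\log\log n)$\\
\hline
Within files & $1+\eps$ & Whole block & $O(\log n/\log\log n)$ & $\Omega(\log n/\log\log n)$\\
\hline
Across files, $M\ge\log n$ & $1+\eps$ & Online, with loads & $O((\log\log n)^2)$ & $\Omega(\log\log n)$\\
\hline
Across files, $M\ge1$ & $1+\eps$ & Online, with loads & $(\log n)^{o(1)}$ & $\Omega(\log\log n)$\\
\hline
Any code, uniform popularity & $1$ & Whole block & $O(\log n)$ & $\Omega(\log n)$\\
\hline
\end{tabular}
\end{table*}

Our lower bounds concern the largest distance travelled by a message. They do not apply if only the average distance is constrained. The results are also asymptotic, and we do not claim that the scheme of Theorem~\ref{thm:cross} uses fewer chunks at practical network sizes.

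Two gaps remain. For polylogarithmic $M\ge\log n$, the exponent of $\log\log n$ lies between one and two. For constant $M$, we do not know whether $(\log\log n)^{O(1)}$ chunks suffice. Our construction loses more in that case because each block of Lemma~\ref{lem:code} must be spread over many servers.

\end{document}
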